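# Dual Convex Programs: A Sharp Local Hypothesis for the Converse Theorem

Claude

*Autonomous unpublished manuscript*

P. Huard¹ proved that a solution of the dual of a convex program solves the program itself, provided the Hessian of the Lagrangian is invertible at that solution. His theorem extends that of Dorn² for linear constraints and is a converse to that of Wolfe.³ Hanson⁴ and Mangasarian⁵ gave converses under other nondegeneracy or strict convexity assumptions, and Craven and Mond⁶ gave a proof through the conditions of Fritz John. Some hypothesis is needed: the infimum of $x_1^2$ under $e^{-x_2}+1-x_1\le0$ is 1, while the dual has maximum 0.

We determine exactly how far a hypothesis made at the dual solution can be weakened, for programs whose functions are convex and continuously differentiable on all of $\mathbb R^n$. For each order of approximation we give a test which guarantees that the program has a solution and that the two extrema agree. If the test fails, and the dual solution is not already a Kuhn–Tucker pair, we construct a program which is indistinguishable from the given one to that order, has the same dual solution, and has a gap. This program is of class $C^1$ in general. For smooth data it is smooth at orders 1, 2 and 3, and also when agreement on a whole neighborhood is required.

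The test of order 2 contains Huard's hypothesis, can be decided by linear programming, and may succeed when the Lagrangian vanishes identically. We also settle the corresponding questions for partially linear programs and for programs whose constraints are prescribed.

The sufficiency of the test rests on classical ideas: directions of recession,⁷ the augmented Lagrangian,⁸ and the dual feasibility of minimizers of penalty functions.⁹ What we believe to be new is the local criterion of each order and the proof that it cannot be improved.

## Notations

The objective is $f=a_0$ and the constraint vector is $a=(a_1,\dots,a_m)$. All $m+1$ functions are convex and $C^1$ on $\mathbb R^n$. A multiplier $v\in\mathbb R^m$ is completed by $v_0=1$.

We write $\partial_d h=\nabla h\cdot d$, and say that $h$ is *nonincreasing along $d$* if $\partial_dh\le0$. The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|$, and $s_+=\max(s,0)$ is taken componentwise.

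An *order* $k$ is one of $1<2<\dots<\infty<*$. For $k=\infty$, the symbol $o(r^k)$ means $o(r^j)$ for every $j$. For $k=*$, it means zero for all small $r$. Two functions have *contact of order $k$* at $\bar x$ if their difference is $o(\|x-\bar x\|^k)$, and two programs have it if their corresponding functions do. Contact of any order preserves values and gradients at $\bar x$. Contact of order $*$ is equality near $\bar x$.

Finally, $\theta(s)=\int_0^s e^{-1/t}dt$ for $s>0$, and $\theta(s)=0$ for $s\le0$. This function is convex, $C^\infty$ and unbounded, and $0<\theta'<1$ on $(0,\infty)$.

## Dual programs

*Problem I* is to minimize $f(x)$ subject to $a(x)\le0$. Its infimum is $+\infty$ if it is infeasible.

*Problem II* is to maximize $g(x,v)=f(x)+v\cdot a(x)$ subject to

$$\sum_{i=0}^m v_i\nabla a_i(x)=0,\qquad v\ge0. \tag{1}$$

Solutions are always global. A *Kuhn–Tucker pair* is a pair satisfying (1) and

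$$a(x)\le0,\qquad v\cdot a(x)=0. \tag{2}$$

Throughout, $(\bar x,\bar v)$ satisfies (1), and $\gamma=g(\bar x,\bar v)$. By convexity $\bar x$ minimizes $g(\cdot,\bar v)$, so

$$\gamma\le g(x,\bar v)\le f(x)\qquad\text{whenever } a(x)\le0. \tag{3}$$

It follows that $(x,\bar v)$ is a Kuhn–Tucker pair if and only if $a(x)\le0$ and $f(x)\le\gamma$.

We call $d\ne0$ an *escape direction of order $k$* at $\bar x$ if, for $i=0,\dots,m$,

$$[a_i(x+td)-a_i(x)]_+=o\big((\|x-\bar x\|+t)^k\big)\qquad(x\to\bar x,\ t\downarrow0). \tag{4}$$

This property is invariant under contact of order $k$. It becomes more restrictive as $k$ increases. For $k=*$ it says that every $a_i$ is nonincreasing along $d$ near $\bar x$.

Condition (4) requires $\partial_da_i(\bar x)\le0$, and it holds to every order if $\partial_da_i(\bar x)<0$. If $\partial_da_i(\bar x)=0$ and $a_i$ is $C^k$ near $\bar x$, it reads as follows:

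- for $k=1$, nothing more is required;
- for $k=2$, $\nabla^2a_i(\bar x)\,d=0$;
- for $k=3$, in addition, the quadratic form $D^3a_i(\bar x)(d,\cdot,\cdot)$ is negative semidefinite.

To see this, replace $a_i$ by its Taylor polynomial of degree $k$ and scale $(x-\bar x,t)$ to zero. The first homogeneous part which is not constant along $d$ must be nonincreasing along $d$ everywhere. The derivative along $d$ of the quadratic part is linear, so it must vanish. That of the cubic part is half the stated form. Conversely, these conditions make the polynomial nonincreasing along $d$.

## Duality theorem

*Fix an order $k$ and a feasible pair $(\bar x,\bar v)$ of Problem II.*

1) *Suppose there is no escape direction of order $k$ at $\bar x$. Then the infimum in Problem I equals the supremum in Problem II, and the infimum is attained if it is finite.*

   *In particular, if $(\bar x,\bar v)$ solves Problem II, then Problem I has a solution $\hat x$, with $f(\hat x)=\gamma$, and $(\hat x,\bar v)$ is a Kuhn–Tucker pair. If also $H=\nabla_x^2g(\bar x,\bar v)$ exists, then $H(\hat x-\bar x)=0$.*

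2) *Suppose there is an escape direction of order $k$ at $\bar x$, and that $(\bar x,\bar v)$ solves Problem II but is not a Kuhn–Tucker pair. Then there is a convex $C^1$ program on $\mathbb R^n$, having contact of order $k$ with the given one at $\bar x$, for which $(\bar x,\bar v)$ solves Problem II while the infimum in Problem I exceeds $\gamma$. Moreover:*

   a) *The new program can be taken $C^\infty$ if $k\le3$ and the given one is $C^k$ near $\bar x$. It can be taken $C^r$ if $k=*$ and the given one is $C^r$ near $\bar x$, where $1\le r\le\infty$.*

   b) *If $n\ge2$ and $a(z)<0$ for some $z$, the new program can also be taken strictly feasible. Its Problem I then has a finite infimum and no solution.*

Consequently, consider any hypothesis which is invariant under contact of order $k$ and which, imposed at a solution of Problem II, ensures that there is no gap. Wherever it holds at such a solution, either (2) already holds or there is no escape direction of order $k$.

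## Proof

**1)** The following property is all that we shall use.

> (C) If $a_i(x^j)\le z_i^j$ for $i=0,\dots,m$ and $z^j\to z$, then some $x$ satisfies $a_i(x)\le z_i$ for $i=0,\dots,m$.

To prove it, let $z'$ bound the $z^j$ from above. If the closed convex set $\{x: a_i(x)\le z_i',\ 0\le i\le m\}$ were unbounded, it would contain a ray, of direction $d$ say. A finite convex function bounded above on one ray is nonincreasing along its direction everywhere.⁷ Thus $d$ would be an escape direction of every order. The set is therefore compact, and a cluster point of the $x^j$ gives (C).

For $\lambda>0$ put

$$A_\lambda(x)=f(x)+\frac1{2\lambda}\,|(\bar v+\lambda a(x))_+|^2 .$$

We have $f\ge\gamma-\bar v\cdot a$. Also $(t+\lambda s)_+^2/2\lambda-ts\ge\lambda s_+^2/2$ for $t\ge0$ and all real $s$. Hence

$$A_\lambda\ge f,\qquad A_\lambda\ge\gamma+\frac\lambda2|a_+|^2. \tag{5}$$

Along a minimizing sequence for $A_\lambda$, the vectors $(f,\max(a,-\bar v/\lambda))$ are bounded, by (5) and $f\ge\gamma-\bar v\cdot a$. Now $A_\lambda$ is a continuous nondecreasing function of this vector. Applying (C) to a convergent subsequence, we obtain a minimizer $x_\lambda$.

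Put $v_\lambda=(\bar v+\lambda a(x_\lambda))_+$. The equation $\nabla A_\lambda(x_\lambda)=0$ says that $(x_\lambda,v_\lambda)$ satisfies (1). Furthermore

$$v_\lambda\cdot a(x_\lambda)=\frac{v_\lambda\cdot(v_\lambda-\bar v)}\lambda\ge\frac{|v_\lambda|^2-|\bar v|^2}{2\lambda}.$$

If $\sigma$ denotes the supremum in Problem II, it follows that

$$A_\lambda(x_\lambda)\le\sigma+|\bar v|^2/2\lambda .$$

If $\sigma=+\infty$, Problem I is infeasible, since (3) holds for every feasible pair. Otherwise let $\lambda\to\infty$. By (5), $a(x_\lambda)_+\to0$ and $\limsup f(x_\lambda)\le\sigma$. By (C) there is a feasible $\hat x$ with $f(\hat x)\le\sigma$. By (3) it is optimal and $f(\hat x)=\sigma$.

If $\sigma=\gamma$, then $(\hat x,\bar v)$ is a Kuhn–Tucker pair. Both $\bar x$ and $\hat x$ minimize $g(\cdot,\bar v)$, so its gradient vanishes on the segment joining them. This gives $H(\hat x-\bar x)=0$.

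**2)** Let $d$ be an escape direction of order $k$. Choose affine coordinates $x=(u,y)\in\mathbb R^{n-1}\times\mathbb R$ in which $\bar x=0$ and $d=(0,1)$. In case b), first move $z$ slightly so that it is off the line $\bar x+\mathbb Rd$, and choose the coordinates so that $z=(u_z,0)$ with $u_z\ne0$. We need two lemmas.

**Lemma 1.** *Let $G$ be a polyhedron containing a ray, but no line, of direction $d$. There is a convex $C^\infty$ function $p_G\ge0$ which vanishes with all its derivatives on $G$ and satisfies $\partial_dp_G<0$ outside $G$.*

*Proof.* Write $G=\{\alpha_1\le0,\dots,\alpha_q\le0\}$ with affine $\alpha_j$. All their slopes along $d$ are nonpositive, and one, say that of $\alpha_1$, is negative. Enumerate the functions $\alpha_j+\alpha_1/l$, for $1\le j\le q$ and $l=1,2,\dots$, as $\mu_1,\mu_2,\dots$. Each has negative slope along $d$ and is nonpositive on $G$. At any point outside $G$, one of them is positive.

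Take $p_G=\sum_r\epsilon_r\theta(\mu_r)$, with $\epsilon_r>0$ so small that the $r$-th term and its derivatives up to order $r$ are bounded by $2^{-r}$ for $\|x\|\le r$. Termwise differentiation gives the assertions. ∎

If all $a_i$ are nonincreasing along $d$ and $p_G$ is added to the objective, the scalar product of (1) with $d$ is a sum of nonpositive terms. Thus every feasible pair satisfies

$$x\in G,\qquad v_i\,\partial_da_i(x)=0\quad(i=0,\dots,m). \tag{6}$$

**Lemma 2.** *Let $k\le\infty$, and let $h$ be a convex $C^1$ function satisfying (4) at $0$. There is a convex $C^1$ function $\tilde h$ on $\mathbb R^n$ which is nonincreasing along $d$ and has contact of order $k$ with $h$ at $0$. If $k\le3$ and $h$ is $C^k$ near $0$, there is also such a function of class $C^\infty$ on a neighborhood of $0$.*

*Proof.* Put

$$E(r)=\max\{h(u,y)-h(u,y'):\ \|u\|\le r,\ -r\le y'\le y\le r\},\qquad \epsilon(r)=\sup_{0<s\le r}\frac{E(s)}s,$$

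with $\epsilon(0)=0$. By (4), $E(r)=o(r^k)$. Both functions are nonnegative, continuous and nondecreasing, and $r\epsilon(r)=o(r^k)$. Hence

$$\omega(r)=2\int_0^{r_+}\epsilon(2s)\,ds+\theta(r)$$

is convex, nondecreasing, $C^1$ and $o(r^k)$. Integrating over $[r/2,r]$ only, we see that $\omega(r)\ge E(r)+\theta(r)$ for $r\ge0$. Define

$$\tilde h(u,y)=\inf_{y'\le y}\,[\,h(u,y')+\omega(-y')\,],$$

and let $r=\|(u,y)\|$. For $y'\le-r$ the bracket is at least $h(u,y)+\theta(-y')$, so the infimum is attained. For $-r\le y'\le y$ it is at least $h(u,y)-E(r)$. Taking $y'=y$ for an upper bound, we obtain

$$-E(r)\le\tilde h-h\le\omega(r),$$

which is the required contact.

The function $\tilde h$ is nonincreasing in $y$, and it is convex as a partial infimum of a convex function. At each point it is touched from above by a translate of the differentiable function $h(u,y)+\omega(-y)$. It is therefore differentiable, and being convex it is $C^1$.

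For the last assertion, the Taylor polynomial serves when $k\le2$. Let $k=3$, and write that polynomial as $\tau(x)+\frac12x^TSx+c(x)$, with $\tau$ affine and $c$ a cubic form. Split $x=x'+x''$ with $x'\in\operatorname{range}S$ and $x''\in\ker S$.

For $e\in\ker S$, the nonnegative function $e^T\nabla^2h(x)e$ vanishes at $0$, so $D^3h(0)(e,e,\cdot)=0$. Therefore $c(x)=c(x')+\frac12x'^TB(x'')x'$, where $B$ is linear and its values are symmetric operators on the range of $S$. Taking inverses on that range, set

$$\tilde h(x)=\tau(x)+\Big[\tfrac14x'^TSx'+c(x')\Big]+\tfrac14x'^T\big(S^{-1}-2S^{-1}B(x'')S^{-1}\big)^{-1}x'.$$

This has the required Taylor polynomial. It is convex near $0$, because the bracket is, and because $(x',P)\mapsto x'^TP^{-1}x'$ is jointly convex for positive definite $P$.

If $\partial_dh(0)<0$, then $\partial_d\tilde h<0$ near $0$. Otherwise $d\in\ker S$ and $B(d)$ is negative semidefinite. Motion along $d$ then changes only the matrix being inverted, which does not decrease. So $\partial_d\tilde h\le0$. ∎

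We now construct the program. Let $\tau_i$ be the affine function tangent to $a_i$ at $0$. None of our changes alters it, and

$$\sum_{i=0}^m\bar v_i\tau_i\equiv\gamma. \tag{7}$$

*First step: a local program.* We find an open cube $N$ centered at $0$, and convex functions $h_0,\dots,h_m$ on $N$ having contact of order $k$ with $a_0,\dots,a_m$, such that:

(i) each $h_i$ is nonincreasing along $d$;

(ii) $\sum v_ih_i(x)\le\gamma$ whenever $x\in N$, $v\ge0$ and $\sum v_i\nabla h_i(x)=0$;

(iii) for some $\eta>0$, no point of $N$ satisfies both $h_0\le\gamma+\eta$ and $h_1,\dots,h_m\le0$.

Since $(0,\bar v)$ is not a Kuhn–Tucker pair, (iii) follows from continuity once $N$ and $\eta$ are small. For $k=*$ we take $h_i=a_i$; then (ii) follows from the optimality of $(0,\bar v)$.

For $k\le\infty$, take $h_i$ from Lemma 2. Shrink $N$ so that $\partial_dh_i<0$ on $N$ whenever $\partial_dh_i(0)<0$. Then add $p_G$ to $h_0$, where $G=\mathbb R_+d$. Only (ii) needs proof.

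Let $(x,v)$ be as in (ii). By the argument for (6), $x\in G$, and $\partial_dh_i(x)=0$ for every $i\ge0$ with $v_i>0$. For these $i$, the choice of $N$ gives $\partial_dh_i(0)=0$, whence

$$h_i(x)\ge\tau_i(x)=h_i(0)\ge h_i(x).$$

Thus $x$ minimizes $h_i-\tau_i$, and $h_i$ has the same value and gradient at $x$ as $a_i$ has at $0$. The pair $(0,v)$ is therefore feasible in the given Problem II, with value $\sum v_ih_i(x)$. This proves (ii).

*Second step: extension to $\mathbb R^n$.* Let $\delta>0$ be so small that $N$ contains the cube $\|x\|\le3\delta$. Put

$$T_r=\{(u,y):\|u\|\le r,\ y\ge-r\}.$$

Choose a concave $C^\infty$ function $\varphi$ on $\mathbb R$ with $\varphi'>0$, $\varphi<\delta$, and $\varphi(y)=y$ for $y\le\delta/2$. The map $\Phi(u,y)=(u,\varphi(y))$ sends $T_{3\delta}$ into the cube $\|x\|\le3\delta$. If a convex function is nonincreasing in $y$, its composite with $\Phi$ is again convex and nonincreasing in $y$, because $\varphi$ is concave. This applies to $h_i$ and to $\tau_i$.

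The function

$$\rho(u,y)=\frac1{\theta(1)}\Big[\theta(-y-1)+\sum_j\big(\theta(u_j-1)+\theta(-u_j-1)\big)\Big]$$

is convex, $C^\infty$ and nonincreasing in $y$. It vanishes on $T_1$, is at least 1 outside $T_2$, and satisfies $\rho(x)\le L\|x\|$ for a constant $L$. Set

$$\kappa=\delta^2+\max_i\max_{\|x\|\le3\delta}(h_i-\tau_i),\qquad l_i(x)=\tau_i(\Phi x)+\kappa\big(3\rho(x/\delta)-1\big).$$

Then $\kappa=o(\delta)$ as $\delta\to0$, and

$$l_i\le h_i\circ\Phi-\kappa\ \text{ on }T_\delta,\qquad l_i\ge h_i\circ\Phi+\kappa\ \text{ on }T_{3\delta}\setminus T_{2\delta}. \tag{8}$$

We join these two functions by the familiar smoothed maximum. Let $\psi$ be convex and $C^\infty$, with $\psi(s)=s_+$ for $|s|\ge1$, and put $M(s,t)=s+\kappa\psi((t-s)/\kappa)$. The function $M$ is convex and nondecreasing in each variable. It satisfies $M(s,t)\ge\max(s,t)$, with equality when $|s-t|\ge\kappa$. Define

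$$\tilde a_i=M(h_i\circ\Phi,\,l_i)\ \text{ in the interior of }T_{3\delta},\qquad \tilde a_i=l_i\ \text{ outside }T_{2\delta}.$$

These two open sets cover $\mathbb R^n$, and by (8) the definitions agree where both apply. So $\tilde a_i$ is locally convex, hence convex. It is nonincreasing along $d$ and as smooth as $h_i$. It equals $h_i\circ\Phi$ on $T_\delta$, and so equals $h_i$ near $0$.

The new program has objective $\tilde f=\tilde a_0+p_{T_\delta}$ and constraints $\tilde a_1,\dots,\tilde a_m$. It has the required contact, and the smoothness asserted in a).

*Third step: the two extrema.* The pair $(0,\bar v)$ is feasible in the new Problem II, with value $\gamma$. Let $(x,v)$ be any feasible pair. By (6), $x\in T_\delta$. On this set the new functions coincide with the $h_i\circ\Phi$. So do their gradients, since $T_\delta$ is the closure of its interior. As $D\Phi$ is invertible, $\sum v_i\nabla h_i(\Phi x)=0$. By (ii) the value of $(x,v)$ is at most $\gamma$. Hence $(0,\bar v)$ solves the new Problem II.

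Now let $x$ be feasible in the new Problem I. If $x\in T_{2\delta}$, then $\tilde a_i(x)\ge h_i(\Phi x)$ for all $i$, and (iii) gives $\tilde f(x)>\gamma+\eta$. If $x\notin T_{2\delta}$, then (7) gives

$$\tilde f(x)\ge\sum_{i=0}^m\bar v_il_i(x)\ge\gamma+2\kappa.$$

The infimum is therefore at least $\gamma+\min(\eta,2\kappa)$.

In case b) we have $\Phi z=z$, and $z\notin T_{2\delta}$ for small $\delta$. For $i\ge1$ it follows that

$$\tilde a_i(z)\le a_i(z)+3L\|z\|\,\kappa/\delta,$$

which is negative when $\delta$ is small enough. By the Kuhn–Tucker theorem,⁷ a solution of a strictly feasible convex program belongs to a Kuhn–Tucker pair. Here such a pair would be feasible in Problem II with value above $\gamma$, which is impossible. This completes the proof.

## The case of partially linear functions

Huard treats separately the programs in which some variables enter linearly, since his matrix is then singular. Write $x=(\xi,w)$ and

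$$a_i(x)=b_i(\xi)+(Cw)_i\qquad(i=0,\dots,m), \tag{9}$$

with a constant matrix $C$. Linearity in $w$ is global information, and it allows a weaker hypothesis. Call a direction $d=(d_\xi,d_w)$ *proper* if $d_\xi\ne0$.

## The modified theorem

*Let the program have the form (9). Fix an order $k$ and a feasible pair $(\bar x,\bar v)$, with $\bar x=(\bar\xi,\bar w)$.*

1) *If there is no proper escape direction of order $k$ at $\bar x$, all the conclusions of the first half of the duality theorem hold.*

2) *Suppose there is one, that $(\bar x,\bar v)$ solves Problem II, and that $((\bar\xi,w),\bar v)$ is not a Kuhn–Tucker pair for any $w$. Then the conclusions of the second half hold, with a new program of the form (9) having the same $C$. In b), the condition $n\ge2$ becomes $\dim\xi\ge2$.*

*Proof.* Let $Q=\{z\in\mathbb R^{m+1}:z+Cw\le0\text{ for some }w\}$. This cone is polyhedral, hence closed. With any vector it contains all smaller ones.

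**1)** It suffices to prove (C). With $z'$ as before, the components $\xi^j$ of the points $x^j$ lie in the closed convex set $X=\{\xi:b(\xi)-z'\in Q\}$.

Suppose $X$ contains a ray $\xi^0+\mathbb R_+e$, with $e\neq0$. Let $s_i$ be the maximum of $\partial_eb_i$ on the cube $\|\xi-\bar\xi\|\le1$. The tangent inequality at a maximizing point gives $b_i(\xi^0+te)\ge\beta_i+ts_i$, with $\beta_i$ constant. Hence $\beta-z'+ts\in Q$ for $t\ge0$. Dividing by $t$ and letting $t\to\infty$, we get $s\in Q$. If $s+Cw\le0$, then $(e,w)$ is a proper escape direction of order $*$, and so of order $k$. This is a contradiction.

Thus $X$ is compact. A cluster point $\xi$ of the $\xi^j$ satisfies $b(\xi)-z\in Q$, which is (C).

**2)** Take $\bar x=0$ and coordinates $\xi=(u,y)$ with $d_\xi=(0,1)$. In case b), arrange as before that the $\xi$-component of $z$ is $(u_z,0)$ with $u_z\ne0$. Use $w-yd_w$ as a new variable in place of $w$. This change and its inverse preserve the form (9) and the matrix $C$, and it makes $d_w=0$.

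Apply the construction to the functions $b_i$, leaving $Cw$ untouched. Condition (1) now consists of $v\ge0$, $\sum v_i\nabla b_i(\xi)=0$ and $\sum v_iC_i=0$, where the $C_i$ are the rows of $C$. Under these conditions $g=\sum v_ib_i(\xi)$. Our comparisons of feasible pairs never change $v$, so they remain valid when restricted to multipliers with $\sum v_iC_i=0$. Hence $(\bar x,\bar v)$ solves the new Problem II.

The hypothesis on Kuhn–Tucker pairs says that $b(0)-(\gamma,0,\dots,0)\notin Q$. Since $Q$ is closed, we may replace (iii) by

$$(h_0(\xi)-\gamma-\eta,\ h_1(\xi),\dots,h_m(\xi))\notin Q\qquad(\xi\in N).$$

This gives $\tilde f>\gamma+\eta$ at feasible points with $\xi\in T_{2\delta}$. The estimate outside $T_{2\delta}$ is unchanged, because $\sum\bar v_iC_i=0$. The estimate at $z$ is also unchanged, because the same linear term occurs on both sides. ∎

## The case where the constraints are prescribed

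The construction above alters the constraints. If these are known completely, as linear constraints are, and only the objective is examined locally, the hypothesis can be weakened again.

Let $k\le\infty$. Call a ray $\bar x+\mathbb R_+d$, with $d\ne0$, *admissible* if $a_1,\dots,a_m$ are nonincreasing along $d$ on $\mathbb R^n$ and $f$ satisfies (4).

**Theorem.** *Let $(\bar x,\bar v)$ solve Problem II. The following are equivalent.*

1) *Whenever $f$ is replaced by a convex $C^1$ function $\tilde f$ which has contact of order $k$ with $f$ at $\bar x$, and for which $(\bar x,\bar v)$ still solves Problem II, Problem I has a solution of value $\gamma$.*

2) *Every admissible ray contains a point $x$ such that either $(x,\bar v)$ satisfies (2), or*

$$\nabla f(\bar x)+\sum_{i=1}^mv_i\nabla a_i(x)=0\quad\text{and}\quad v\cdot a(x)>\bar v\cdot a(\bar x)\quad\text{for some }v\ge0. \tag{10}$$

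*Proof.* Suppose that $\tilde f$ has the stated contact, and that it and the constraints are nonincreasing along $d$. Then (1) gives $\partial_d\tilde f(\bar x)=0$. As in the first step above, $\tilde f=f(\bar x)$ and $\nabla\tilde f=\nabla f(\bar x)$ on the ray $G=\bar x+\mathbb R_+d$. For $x\in G$, therefore:

- $(x,\bar v)$ satisfies (2) exactly when it is a Kuhn–Tucker pair for $\tilde f$;
- (10) holds exactly when some pair $(x,v)$ is feasible for $\tilde f$ with value above $\gamma$.

For the first of these, note that $\tilde f+\bar v\cdot a$ is nonincreasing along $d$, so every point of $G$ minimizes it.

Assume 2), and let $\tilde f$ be as in 1). If $\tilde f$ and the constraints are not all nonincreasing along any one nonzero direction, the proof of (C) applies, and with it the conclusion. If there is such a direction, its ray is admissible. Optimality of $(\bar x,\bar v)$ excludes (10), so the ray supplies a Kuhn–Tucker pair with multiplier $\bar v$.

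Now suppose 2) fails on an admissible ray $G$. Apply Lemma 2 to $f$ and add $p_G$, obtaining $\tilde f$. By (6), every feasible pair has $x\in G$. Since (10) fails on $G$, the pair $(\bar x,\bar v)$ is optimal. A solution of Problem I of value $\gamma$ would form a Kuhn–Tucker pair with $\bar v$. It would thus lie on $G$ and satisfy (2), contrary to assumption. ∎

## Remarks

*Earlier hypotheses.* An escape direction satisfies (4) also for the Lagrangian $g(\cdot,\bar v)$, whose gradient vanishes at $\bar x$. At order 2 this gives $Hd=0$. So if $H$ is invertible there is no such direction, and $H(\hat x-\bar x)=0$ gives Huard's conclusion $\hat x=\bar x$. No constraint qualification for Problem II is used. In the same way, invertibility of the $\xi$-block of $H$ gives a solution with $\hat\xi=\bar\xi$, as in his modified theorem. Strict convexity of the Lagrangian near $\bar x$ excludes escape directions of order $*$.

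*An example.* Those hypotheses ignore the constraints with zero multiplier, whereas (4) uses them. Minimize $x_1$ subject to $-x_1\le0$ and $x_2^{2j}-1\le0$, where $j\geq1$. Problem II is solved by $\bar x=(1,0)$, $\bar v=(1,0)$. This is not a Kuhn–Tucker pair, and its Lagrangian is identically zero. There is no escape direction of order $2j$, so the first half of the theorem applies. But $(0,1)$ is one of order $2j-1$, so by the second half no hypothesis of that order could apply. In particular, no finite order replaces all the others.

*Deciding the test of order 2.* For $C^2$ data and $I\subset\{0,\dots,m\}$, let

$$P(I)=\{d:\ \partial_da_i(\bar x)\le0\text{ for all }i,\quad \nabla^2a_i(\bar x)d=0\text{ for }i\in I\}.$$

Start from $I=\emptyset$. Repeatedly replace $I$ by the set of those $i$ for which $\partial_da_i(\bar x)=0$ for all $d\in P(I)$; this set is found by linear programming. The sets increase, so they change at most $m+1$ times. By induction, every escape direction of order 2 stays in $P(I)$. At the end, any nonzero relative interior point $d$ of $P(I)$ has $\partial_da_i(\bar x)<0$ for $i\notin I$, and so is an escape direction. The test thus succeeds exactly when the final cone is $\{0\}$.

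*Linear constraints.* In Dorn's case (10) cannot occur. Indeed, $\partial_df(\bar x)=0$ for an admissible ray, so (10) would make $v\cdot a$ constant on the ray. Then $(\bar x,v)$ would be feasible with value above $\gamma$. The exact hypothesis is therefore that every admissible ray meet the set $\{a\le0,\ \bar v\cdot a=0\}$.

*Constraints which need no hypothesis on $f$.* Suppose the feasible set $F$ is nonempty and meets every ray whose direction is a direction of recession of $F$. The region above a parabola is an example. Such sets go back to Gale and Klee,¹⁰ and Ernst and Volle¹¹ used them to study the gap of the Lagrangian dual.

For these sets, condition 2) of the last theorem always holds. Given an admissible ray, (1) shows that each $\tau_i$ with $i\ge1$ and $\bar v_i>0$ is constant along its direction. Being nonpositive on $F$, it is nonpositive everywhere, and so is constant. Hence $\nabla f(\bar x)=0$, the pair $(\bar x,0)$ is feasible, and optimality gives $\bar v\cdot a(\bar x)\ge0$. At a point $x$ where the ray meets $F$, we get $0\ge\bar v\cdot a(x)\ge\bar v\cdot a(\bar x)\ge0$, which is (2). So, whatever the objective, if Problem II has a solution then Problem I has one with the same value.

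*Scope.* For $4\le k\le\infty$, Lemma 2 gives only $C^1$ functions. At these orders we do not claim that the test remains the weakest possible if attention is confined to smoother programs.
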